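# Coresets for a cone of light: aperture angles and spherical codes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a compact set in $\mathbb R^n$, $n\ge2$. A subset $S\subseteq A$ is a $\theta$-coreset if, from every apex outside the convex hull of $A$, the narrowest revolution cones containing $S$ and $A$ have apertures that differ by at most $\theta$. For $0<\theta\le10^{-3}$ we show that the worst-case size of a smallest $\theta$-coreset lies between $M(n,\theta)$ and $O(n^3)M(n,\theta)$, where $M(n,\theta)$ is the largest number of unit vectors with pairwise angles greater than $\theta$. We also treat Fekete's aperture-angle problem, previously solved in the plane, in every dimension. Its answer is $M(n,\theta)$ up to a factor $O(n^2)$ for all $0<\theta<\pi$, and exactly $M(n,\theta)$ for $\pi/2\le\theta<\pi$.

**Keywords** Illumination problem · Revolution cone · Aperture angle · Coreset · Spherical code · Sphere packing

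## 1 Introduction

The aperture angle measures how large an object looks from a lamp or a sensor. Its optimization has been studied in the plane [7], in three dimensions [16], and in arbitrary dimension by Astorino, Gaudioso and Seeger [4], whose notation we keep. Let $n\ge 2$ and let $\mathbb S_n$ be the unit sphere of $\mathbb R^n$. The light beam with apex $z$, axis $y\in\mathbb S_n$ and sharpness $s\in[0,1]$ is
$$C(z,y,s):=\{x\in\mathbb R^n: s\|x-z\|\le\langle y,x-z\rangle\}.$$
For a nonempty compact set $A$ and an apex $z\notin\operatorname{co}A$, the narrowest beam containing $A$ has sharpness and aperture
$$\Phi_A(z):=\max_{y\in\mathbb S_n}\min_{a\in A}\frac{\langle y,a-z\rangle}{\|a-z\|},\qquad \vartheta_A(z):=2\arccos\Phi_A(z).\tag{1}$$

The illumination problem of [4] is to minimize $\vartheta_A$ over a prescribed set $Z$ of apices. It is nonconvex, and each evaluation of the objective is a quadratic program with one variable per point of $A$. We ask how many points of $A$ really matter, if they must be chosen once and serve for every $Z$. For $0<\theta<\pi$, call a nonempty finite set $S\subseteq A$ a *$\theta$-coreset* if
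$$\vartheta_S(z)\ge\vartheta_A(z)-\theta\quad\text{for all } z\notin\operatorname{co}A .$$
This work compares three numbers:

- The *coreset number* $N(n,\theta)$ is the least $k$ such that every nonempty compact $A\subseteq\mathbb R^n$ has a $\theta$-coreset with at most $k$ points.
- The *Fekete number* $F(n,\theta)$ is the least $k$ such that every nonempty compact convex $K\subseteq\mathbb R^n$ contains a nonempty set $S$ of at most $k$ points with $\vartheta_S(z)\ge\pi-\theta$ for all $z\in K\setminus\operatorname{co}S$.
- The *code number* $M(n,\theta)$ is the largest number of points of $\mathbb S_n$ with pairwise angles strictly greater than $\theta$.

We prove that, with an absolute constant $\kappa$ and for all $n\ge2$,
$$M(n,\theta)\le N(n,\theta)\le\kappa n^3M(n,\theta)\qquad\text{if }0<\theta\le10^{-3},\tag{2}$$
$$M(n,\theta)\le F(n,\theta)\le\kappa n^2M(n,\theta)\qquad\text{if }0<\theta<\pi,\tag{3}$$
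and that $F(n,\theta)=M(n,\theta)$ if $\theta\ge\pi/2$. For fixed $\theta<\pi/2$ the code number grows exponentially with $n$, at a rate that is unknown. In their respective ranges, (2) and (3) show that both approximation problems have that same rate. As $\theta\to0$, they are governed by the optimal sphere packing density of $\mathbb R^{n-1}$.

Fekete posed the planar problem in 1990; see [8, Sect. 11.3]. Ahn, Bae, Cheong and Gudmundsson [2] proved his conjecture that regular polygons are the worst case, which in our notation reads $F(2,\theta)=M(2,\theta)$. Their proof depends on the cyclic order of the vertices, and we know of no earlier extension to $n\ge3$.

Two standard constructions do not give (2) or (3). Keeping the extreme points of $A$ in a fixed set of directions is almost optimal for Fekete's planar problem [2], but it is exponentially wasteful in high dimension (Example 3.8). A kernel for directional widths [1], however accurate, may omit a sharp vertex and so misjudge the aperture near it.

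Section 2 contains the lower bounds and a general selection principle. Section 3 proves (2); its main step is a correction of the axis of a beam, related to the gradient of $\Phi_A$ computed in [4]. Section 4 is about Fekete's problem. All results concern cardinalities, and no running time is claimed.

## 2 Theoretical aspects of subsample selection

### 2.1 Preliminary material on caps and apertures

Throughout, $\varepsilon:=\theta/2$ and $M:=M(n,\theta)$, and $\kappa,\kappa_1,\kappa_2,\dots$ are positive absolute constants. Let
$$B(y,r):=\{u\in\mathbb S_n:\angle(u,y)\le r\},$$
and let $\omega_n(r)$ be the fraction of the sphere covered by this cap. For $0<r<\pi/2$ and $v\in\mathbb R^n$ one has
$$\langle y,v\rangle>(\sin r)\|v\|\iff\langle u,v\rangle>0\ \text{ for all }u\in B(y,r).\tag{4}$$
We use the standard inequality $\omega_n(br)\le b^{n-1}\omega_n(r)$ for $b\ge1$. The caps of radius $\theta$ around a code of maximal size cover the sphere, so
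$$M\,\omega_n(\theta)\ge1.\tag{5}$$
For finite $A$ and $z\notin\operatorname{co}A$, Theorem 2.12 of [4] states that
$$\Phi_A(z)=\min\Big\{\Big\|\sum_{a\in A}\lambda_a\frac{a-z}{\|a-z\|}\Big\|:\lambda\ge0,\ \sum_{a\in A}\lambda_a=1\Big\}.\tag{6}$$

The next lemma reduces the upper bounds to finite samples.

**Lemma 2.1** *Let $k\ge1$.*

(a) *If every nonempty finite set has a $\theta$-coreset with at most $k$ points, then $N(n,\theta)\le k$.*

(b) *If every nonempty finite set $A$ has a nonempty subset $S$ with $|S|\le k$ and $\vartheta_S\ge\pi-\theta$ on $A\setminus\operatorname{co}S$, then $F(n,\theta)\le k$.*

*Proof* By (1), if $A_l\to A$ in the Hausdorff metric and $z_l\to z\notin\operatorname{co}A$, then $\vartheta_{A_l}(z_l)\to\vartheta_A(z)$. Approximate the given compact set by finite subsets $A_l$, and take $S_l\subseteq A_l$ as in the hypothesis. A subsequence of $(S_l)$ converges to a set $S$ of at most $k$ points of the compact set. In (a), pass to the limit with $z$ fixed. In (b), approximate $z\in K\setminus\operatorname{co}S$ by points $z_l\in A_l$; these lie outside $\operatorname{co}S_l$ for large $l$. $\square$

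### 2.2 Link with the theory of spherical codes

Spherical codes play the role that regular polygons have in the plane.

**Proposition 2.2** *For $0<\theta<\pi$ one has $F(n,\theta)\ge M$ and $N(n,\theta)\ge M$.*

*Proof* Let $A\subseteq\mathbb S_n$ consist of $M\ge2$ points with smallest angle $\varphi>\theta$, and let $K=\operatorname{co}A$. For distinct $a,a'\in A$,
$$\frac{\langle-a,a'-a\rangle}{\|a'-a\|}=\sin\frac{\angle(a,a')}2\ge\sin\frac\varphi2 .$$
Hence $K\subseteq C(a,-a,\sin(\varphi/2))$. A set $S\subseteq K$ with fewer than $M$ points omits some $a\in A$. As $a$ is a vertex of $K$, one has $a\notin\operatorname{co}S$ and $\vartheta_S(a)\le\pi-\varphi<\pi-\theta$. This proves the first inequality.

For the second, let $S\subseteq A$ omit $a$. Choose $a'\in A\setminus\{a\}$ such that $[a,a']$ lies in the boundary of $K$. By continuity, $\vartheta_S(x)<\pi-\theta$ at some point $x$ of the open segment near $a$. As $z\to x$ from outside $K$, one has $\vartheta_S(z)\to\vartheta_S(x)$, while $\vartheta_A(z)\ge\angle(a-z,a'-z)\to\pi$. So $S$ is not a $\theta$-coreset. $\square$

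### 2.3 Existence of a subsample escaping a family of beams

Let $A$ be finite. A subsample fails when it fits in a beam that is too narrow. We record such a beam together with points of $A$ that show it to be too narrow. A *test* $t$ consists of:

- an open beam $O_t=\{x:\langle y_t,x-z_t\rangle>(\sin r_t)\|x-z_t\|\}$, with $y_t\in\mathbb S_n$ and $0<r_t<\pi/2$;
- a set of *witnesses* $W_t\subseteq A$;
- a *patch* $H_t\subseteq B(y_t,r_t)$ and a *center* $x_t\in\mathbb S_n$, such that $B(x_t,\varepsilon/2)\subseteq H_t\subseteq B(x_t,6\varepsilon)$ and
$$\min_{a\in W_t}\langle u,a-z_t\rangle\le0\quad\text{for all }u\in H_t.\tag{7}$$

A family of tests is *compatible* if any two distinct members $t,t'$ with $\angle(x_t,x_{t'})\le14\varepsilon$ satisfy $W_t\subseteq O_{t'}$ and $W_{t'}\subseteq O_t$.

**Lemma 2.3** (a) *One has $W_t\not\subseteq O_t$. If $u\in H_t$, then every minimizer of $\langle u,\cdot\rangle$ on $A$ lies outside $O_t$.*

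(b) *The patches of a compatible family are pairwise disjoint.*

*Proof* Part (a) follows from (4) and (7). For (b), let $u\in H_t\cap H_{t'}$, so that $\angle(x_t,x_{t'})\le12\varepsilon$. We may assume $\langle u,z_t\rangle\le\langle u,z_{t'}\rangle$. By (7), some $a\in W_t$ has $\langle u,a-z_{t'}\rangle\le0$. By (4), $a\notin O_{t'}$, contrary to compatibility. $\square$

We need three known results.

(F1) Let a finite digraph have no independent set of more than $\alpha$ vertices. Then there are vertex weights $\nu\ge0$ of total at most $2\alpha$ such that each vertex, together with its in-neighbours, has weight at least $1$ [11, Theorem 1.1]. That theorem excludes pairs of opposite arcs, but one may delete an arc from each such pair.

(F2) Consider a set system of VC-dimension at most $d$ on a finite probability space, and let $0<\xi\le1$ and $0<\beta\le1/2$. With probability at least $1-\beta$, an independent sample of size at least $\kappa_1\xi^{-1}(d\log(2/\xi)+\log(1/\beta))$ meets every set of the system having probability at least $\xi$ [6, 12].

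(F3) A family of sets defined by a fixed Boolean combination of a bounded number of polynomial inequalities, of bounded degree in $k$ real parameters, has VC-dimension $O(k)$ [9]. In particular, the complements of open beams have VC-dimension $O(n)$.

The combination of fractional domination with VC-dimension comes from [3]. We apply it locally and then repair the exceptional places, as in Rogers' covering argument [17]. This keeps the loss independent of $\theta$.

**Proposition 2.4** *Let $\mathcal T$ be a finite family of tests, each with at most $w$ witnesses. Suppose that compatible subfamilies have at most $\alpha$ members, where $\alpha\ge M$. Then there is a nonempty $S\subseteq A$ with $|S|\le\kappa_2n^2w\alpha$ such that $S\not\subseteq O_t$ for all $t\in\mathcal T$.*

*Proof* We may assume $\mathcal T\ne\emptyset$. For $t'\neq t$, draw an arc $t'\to t$ if $\angle(x_t,x_{t'})\le14\varepsilon$ and $W_{t'}\not\subseteq O_t$. The independent sets are the compatible subfamilies. Take $\nu$ from (F1), and give mass $\nu(t')$ to each pair $(t',a)$ with $a\in W_{t'}$. The total mass $G$ satisfies $1\le G\le2w\alpha$. By (F1) and Lemma 2.3(a), for each $t$,
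$$\{(t',a):\angle(x_{t'},x_t)\le14\varepsilon,\ a\notin O_t\}\quad\text{has mass at least }1.\tag{8}$$

Let $U\subseteq\mathbb S_n$ be a maximal set with pairwise angles greater than $\varepsilon/2$, and put $q:=61^n$. The caps of radius $\varepsilon/4$ around $U$ are disjoint. Comparing areas, any cap of radius $15\varepsilon$ contains at most $q$ points of $U$. Since $M$ such caps cover the sphere, $|U|\le qM$. Assign each test $t$ to a point of $U\cap B(x_t,\varepsilon/2)$. This point belongs to $H_t$.

For $u\in U$, let $\Omega_u$ be the set of pairs $(t',a)$ with $\angle(x_{t'},u)\le15\varepsilon$, and let $G_u$ be its mass. Then $\sum_uG_u\le qG$. Call $u$ *heavy* if $G_u>q$. There are at most $G$ heavy points.

Put $\tau:=\kappa_3n^2$ and draw $\lceil\tau G\rceil$ pairs independently, with probabilities proportional to their masses. Say that $u$ *fails* if, for some test $t$ assigned to $u$, all drawn points $a$ lie in $O_t$.

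Suppose that $u$ is not heavy and has a test assigned to it. The sets (8) of its tests are contained in $\Omega_u$, so $1\le G_u\le q$. By Chernoff's bound, at least $\tau G_u/2$ draws fall in $\Omega_u$, except with probability $e^{-\tau/8}$. Conditionally on their number, these draws are independent and follow the normalized mass on $\Omega_u$. For that distribution each relevant set (8) has probability at least $\xi=1/G_u$. Apply (F2) with $\beta=1/(2q)$. By (F3) and $\log q=O(n)$, the required sample size is $O(n^2G_u)$. Hence, if $\kappa_3$ is large enough, $u$ fails with probability at most $1/q$.

In some outcome, therefore, at most $|U|/q\le M$ nonheavy points fail. Let $S$ consist of the drawn points together with one minimizer of $\langle u,\cdot\rangle$ on $A$ for each heavy or failing $u$. By Lemma 2.3(a), $S$ lies in no $O_t$. Finally, $|S|\le\lceil\tau G\rceil+G+M$. $\square$

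## 3 Coresets for the illumination problem

### 3.1 The test attached to a bad subsample

Let $A$ be finite, and suppose that a nonempty $S\subseteq A$ is not a $\theta$-coreset. Choose $z\notin\operatorname{co}A$ with $\vartheta_S(z)<\vartheta_A(z)-\theta$, and write
$$s:=\Phi_A(z)=\sin\rho,\qquad r:=\rho+\varepsilon,\qquad\sigma:=\sin r,$$
where $0<\rho\le\pi/2$. The choice of $z$ means that $r<\arcsin\Phi_S(z)$. So $r<\pi/2$, and $S$ lies in an open beam $O$ with apex $z$, sharpness $\sigma$ and some axis $y$.

By Carathéodory's theorem, the minimum in (6) is attained by a vector $\lambda$ whose support $W$ has at most $n+1$ points. These are the witnesses. By (6), some $a_0\in W$ satisfies $\langle y,a_0-z\rangle\le s\|a_0-z\|$. Thus the unit vector $v:=(z-a_0)/\|z-a_0\|$ satisfies $\angle(y,v)\le\pi/2+\rho$.

Put $\rho':=\min\{\rho,2\varepsilon\}$. Travel from $y$ toward $v$ along a shortest arc, stopping at $v$ if it is reached. Let $y'$ be the position after an angle $\rho-\rho'$, and let $x$ be the position after a further angle $\rho'+\varepsilon/2$. Then $\angle(y',v)\le\pi/2+\rho'$ and $\angle(x,v)\le\pi/2-\varepsilon/2$. Define
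$$H:=B(y',\rho'+\varepsilon)\cap B(v,\pi/2).$$
The triangle inequality gives $H\subseteq B(y,r)$ and $B(x,\varepsilon/2)\subseteq H\subseteq B(x,6\varepsilon)$. Condition (7) holds with $a=a_0$. So we have built a test.

Let $\mathcal T_A$ contain one such test for each nonempty subset of $A$ that is not a $\theta$-coreset. A nonempty subset of $A$ that lies in none of these beams is then a $\theta$-coreset. It remains to bound the compatible subfamilies of $\mathcal T_A$.

Call a test *narrow* if $\rho\ge2\varepsilon$, and *wide* otherwise. In Sects. 3.2–3.4 we assume
$$\varepsilon\le\delta:=1/2000.$$

### 3.2 How many narrow tests can be compatible?

For narrow tests an area count is enough.

**Proposition 3.1** *A compatible family of narrow tests in $\mathcal T_A$ has at most $\kappa_4M$ members.*

*Proof* Let $V_k$ be the volume of the unit ball of $\mathbb R^k$, with $V_0=1$. Here $\rho'=2\varepsilon$. Project $H$ centrally onto the tangent hyperplane at $y'$, identified with $\mathbb R^{n-1}$. Since $\angle(y',v)\le\pi/2+2\varepsilon$, the image contains
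$$\{\zeta:\|\zeta\|\le\tan3\varepsilon,\ \langle\zeta,e\rangle\ge\tan2\varepsilon\}$$
for some unit vector $e$. This set contains a cone of height at least $\varepsilon$ over an $(n-2)$-dimensional ball of radius $(\tan^23\varepsilon-\tan^22\varepsilon)^{1/2}\ge\sqrt5\,\varepsilon$. The inverse projection has Jacobian at least $\cos^n3\varepsilon$ there. Hence
$$\operatorname{area}H\ge\frac{\cos^n3\varepsilon}{n-1}\,V_{n-2}(\sqrt5\,\varepsilon)^{n-2}\varepsilon .$$
A cap of radius $2\varepsilon$ has area at most $V_{n-1}(2\varepsilon)^{n-1}\le2V_{n-2}(2\varepsilon)^{n-1}$. The ratio of the two areas is therefore at least
$$\frac{\cos^23\varepsilon}{4(n-1)}\Big(\frac{\sqrt5\cos3\varepsilon}2\Big)^{n-2}\ge\frac{1.1^{\,n-2}}{5(n-1)}\ge\frac1{\kappa_4}.$$
Lemma 2.3(b) and (5) finish the proof. $\square$

### 3.3 Correcting the axis of a wide beam

The patch of a wide test is only known to contain a cap of radius $\varepsilon/2$. Disjointness of the patches thus produces a code with angle $\theta/2$, whereas we need the angle $\theta$. To recover the factor two, we use all the witnesses at once and move the axis.

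For a wide test, let $X$ be the random vector equal to $a-z$, $a\in W$, with probability proportional to $\lambda_a/\|a-z\|$. Put $\widehat X:=X/\|X\|$ and $L:=\mathbb E\|X\|$. The optimality of $\lambda$ in (6) becomes
$$\|\mathbb EX\|=sL.\tag{9}$$
Define the *corrected axis*
$$p:=y+sc,\qquad\text{where } c:=\mathbb E\widehat X .$$
Since $\|c\|\le1$, one has $\angle(p,y)\le\rho$. Consequently,
$$0<s\le2\varepsilon,\qquad\big|\|p\|-1\big|\le s,\qquad\angle(p,x)\le5\varepsilon.\tag{10}$$
Subscripts indicate the test to which a quantity belongs.

**Lemma 3.2** *Let $i,j$ be wide tests with $W_j\subseteq O_i$. Put $D:=z_j-z_i$ and*
$$g:=\mathbb E\|D+X_j\|,\qquad h:=\mathbb E\big[\|D+X_j\|-\langle\widehat X_j,D+X_j\rangle\big]\ge0 .$$
*Then*

(a) $\langle y_i-s_jc_j,D\rangle>(\sigma_i-s_j)g+s_jh$;

(b) $g\ge(1-2s_j)\|D\|$;

(c) $\mathbb E\operatorname{dist}(D,\mathbb RX_j)\le\sqrt{2gh}$.

*Proof* The inclusion $W_j\subseteq O_i$ says that $\langle y_i,D+X_j\rangle>\sigma_i\|D+X_j\|$. Taking expectations and using (9) gives
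$$\langle y_i,D\rangle+s_jL_j>\sigma_ig .$$
By the definition of $h$, one has $L_j=g-h-\langle c_j,D\rangle$. Substituting this proves (a).

Next, $g\ge\|D+\mathbb EX_j\|\ge\|D\|-s_jL_j$ and $L_j\le g+\|D\|$. So $(1+s_j)g\ge(1-s_j)\|D\|$, which implies (b).

Finally, with $Y:=D+X_j$,
$$\operatorname{dist}(D,\mathbb RX_j)^2=\|Y\|^2-\langle\widehat X_j,Y\rangle^2\le2\|Y\|\big(\|Y\|-\langle\widehat X_j,Y\rangle\big).$$
Take square roots and apply the Cauchy–Schwarz inequality to obtain (c). $\square$

*Remark 3.3* Suppose that the minimizer in (6) is unique, and let $\mathbf y(z)$ be the optimal axis for $A$ at $z$. The gradient formula of [4, Sect. 2.4] can then be written as
$$L\,\nabla\Phi_A(z)=-\mathbf y(z)+sc .$$
It is asked in [4, Sect. 2.5] whether $-\mathbf y(z)$ is a direction of steepest ascent. This requires $c$ to be parallel to $\mathbf y(z)$, which already fails for two points that are at different distances from $z$ and not collinear with it. The discrepancy $sc$ is exactly our correction of the axis.

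### 3.4 How many wide tests can be compatible?

Adding Lemma 3.2(a) to its mirror image shows that corrected axes are almost $\theta$ apart. A small loss in the angle would still cost a factor exponential in $n$. We remove the loss by showing that near equality forces the two apices to be aligned with the witnesses.

**Proposition 3.4** *A compatible family of wide tests in $\mathcal T_A$ has at most $48M/\delta$ members.*

*Proof* By (10), the family splits into at most $16/\delta$ classes within which
$$|s_i-s_j|\le\varepsilon/2,\qquad\big|\|p_i\|-\|p_j\|\big|\le\delta\varepsilon.\tag{11}$$
We show that each class has at most $3M$ members. Put $\eta:=\sin\varepsilon$. Every wide test satisfies
$$\sigma-s=\eta\cos\rho-s(1-\cos\varepsilon)\ge\eta-\eta s^2-s\varepsilon^2/2\ge\eta-\varepsilon s.\tag{12}$$

*Step 1: approximate separation.* Let $i\ne j$ be in the same class, with $\angle(p_i,p_j)\le4\varepsilon$ and $s_i\le s_j=:s$. By (10), $\angle(x_i,x_j)\le14\varepsilon$, so Lemma 3.2 applies in both directions. Let $D,g,h$ be as in that lemma, and let $g',h'$ be obtained by exchanging $i$ and $j$. The sum of the two inequalities (a) is
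$$\langle p_i-p_j,D\rangle>bg+b'g'+s_jh+s_ih',\tag{13}$$
where $b:=\sigma_i-s_j$ and $b':=\sigma_j-s_i$. By (11) and (12),
$$b,b'\ge\varepsilon/4,\qquad b+b'\ge2\eta-2\varepsilon s .$$
The right side of (13) is nonnegative, so $D\ne0$. Put $e_{ij}:=D/\|D\|$, and from now on divide $g,g',h,h'$ by $\|D\|$. By Lemma 3.2(b), $g'\ge1-2s$ and $g=1-2s+f$ with $f\ge0$. Since $(2\eta-2\varepsilon s)(1-2s)\ge2\eta-6\delta s$, we get
$$\langle p_i-p_j,e_{ij}\rangle\ge2\eta-6\delta s+\frac{\varepsilon f}4+sh.\tag{14}$$
In particular, since $s\le2\varepsilon$,
$$\|p_i-p_j\|\ge1.99\,\varepsilon.\tag{15}$$

*Step 2: close pairs are aligned.* Suppose in addition that $\angle(p_i,p_j)\le2\varepsilon$; call such a pair *close*. The norms of $p_i$ and $p_j$ differ by at most $\min\{2s,\delta\varepsilon\}$. Hence
$$\|p_i-p_j\|^2=(\|p_i\|-\|p_j\|)^2+4\|p_i\|\|p_j\|\sin^2\frac{\angle(p_i,p_j)}2\le2s\delta\varepsilon+4\eta^2(1+s)^2,$$
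and therefore
$$\|p_i-p_j\|\le2\eta(1+s)+\frac{s\delta\varepsilon}{2\eta}\le2\eta+3\delta s.\tag{16}$$
Comparing (14) with (16) gives $\varepsilon f/4+sh\le9\delta s$. As $0<s\le2\varepsilon$, it follows that $h\le9\delta$ and $f\le72\delta$, so $g\le2$. Lemma 3.2(c) now yields
$$\mathbb E\operatorname{dist}(e_{ij},\mathbb RX_j)\le6\sqrt\delta.\tag{17}$$
Using (14) and (16) once more,
$$\begin{aligned}\|p_i-p_j-2\eta e_{ij}\|^2&\le(2\eta+3\delta s)^2-4\eta(2\eta-6\delta s)+4\eta^2\\&=36\eta\delta s+9\delta^2s^2\le81\delta\varepsilon^2.\end{aligned}\tag{18}$$

*Step 3: colouring.* Order the class by nondecreasing $s$. Suppose that a test $j$ is close to three earlier tests. Summing (17) over these three, we find one value $X$ of $X_j$ such that the three distances $\operatorname{dist}(e_{ij},\mathbb RX)$ have sum at most $18\sqrt\delta$.

Any unit vector $e$ is within $\sqrt2\operatorname{dist}(e,\mathbb RX)$ of $\widehat X$ or of $-\widehat X$. Two of the three tests, say $i$ and $i'$, have the same sign here. For them $\|e_{ij}-e_{i'j}\|\le26\sqrt\delta$, and (18) gives
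$$\|p_i-p_{i'}\|\le18\sqrt\delta\,\varepsilon+52\sqrt\delta\,\eta\le70\sqrt\delta\,\varepsilon<1.6\,\varepsilon .$$
This contradicts (15), because $\angle(p_i,p_{i'})\le4\varepsilon$.

So each test is close to at most two earlier ones. Greedy colouring splits the class into three parts without close pairs. In each part the unit vectors $p_i/\|p_i\|$ have pairwise angles greater than $2\varepsilon=\theta$. Hence each part has at most $M$ members. $\square$

### 3.5 The optimal size of a coreset

We can now state the main result. The threshold $10^{-3}$ has not been optimized; what matters is that it does not depend on $n$.

**Theorem 3.5** *There is an absolute constant $\kappa$ such that, for all $n\ge2$ and $0<\theta\le10^{-3}$,*
$$M(n,\theta)\le N(n,\theta)\le\kappa n^3M(n,\theta).$$
*For arbitrary $0<\theta<\pi$ one has the weaker estimate $M(n,\theta)\le N(n,\theta)\le\kappa n^2M(n,\theta/2)$.*

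*Proof* The lower bound is Proposition 2.2. For the upper bounds, Lemma 2.1(a) allows us to assume that $A$ is finite.

If $\theta\le10^{-3}$, then $\varepsilon\le\delta$. By Propositions 3.1 and 3.4, compatible subfamilies of $\mathcal T_A$ have at most $\alpha:=(\kappa_4+48/\delta)M$ members. Proposition 2.4 with $w=n+1$ provides a set of $O(n^3M)$ points that lies in no beam of $\mathcal T_A$. This set is a $\theta$-coreset.

For arbitrary $\theta$, keep only the witness $a_0$ in each test. By Lemma 2.3(b), the centers of a compatible family have pairwise angles greater than $\varepsilon$. Apply Proposition 2.4 with $w=1$ and $\alpha=M(n,\theta/2)$. $\square$

**Corollary 3.6** *Let $0<\theta\le10^{-3}$. Every nonempty compact $A\subseteq\mathbb R^n$ has a subset $S$ of at most $\kappa n^3M(n,\theta)$ points with the following property. For every nonempty compact $Z$ disjoint from $\operatorname{co}A$, each minimizer $\bar z$ of $\vartheta_S$ on $Z$ satisfies*
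$$\vartheta_S(\bar z)\le\min_Z\vartheta_A\le\vartheta_A(\bar z)\le\vartheta_S(\bar z)+\theta .$$
*Likewise, each maximizer of $\vartheta_S$ on $Z$ is $\theta$-optimal for the Regiomontanus problem of maximizing $\vartheta_A$ on $Z$.*

*Proof* A $\theta$-coreset satisfies $\vartheta_S\le\vartheta_A\le\vartheta_S+\theta$ on $Z$. $\square$

Let $\Delta_k$ be the largest density of a packing of congruent balls in $\mathbb R^k$. It is classical that $M(n,\theta)\,\omega_n(\theta/2)\to\Delta_{n-1}$ as $\theta\to0$; see [10]. Theorem 3.5 therefore gives the following.

**Corollary 3.7** *For all $n\ge2$,*
$$\Delta_{n-1}\le\liminf_{\theta\to0}N(n,\theta)\,\omega_n(\theta/2)\le\limsup_{\theta\to0}N(n,\theta)\,\omega_n(\theta/2)\le\kappa n^3\Delta_{n-1}.$$

### 3.6 Two examples

One has $\Delta_{n-1}\le2^{-(0.599+o(1))n}$ by [14]; see [18] for more recent progress. Combined with Corollary 3.7, the first example shows that, as $\theta\to0$, fixing the directions in advance loses a factor exponential in $n$.

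*Example 3.8* Fix a nonempty finite $U\subseteq\mathbb S_n$, and let $S$ contain one minimizer of $\langle u,\cdot\rangle$ on $A$ for each $u\in U$. If this rule always produces a $\theta$-coreset, then $|U|\,\omega_n(\theta/2)\ge1$.

Otherwise, there are $y\in\mathbb S_n$ and $\varepsilon<r<\pi/2$ with $\angle(u,y)>r$ for all $u\in U$. Take $A=\{\mathbf 0\}\cup B(y,\pi/2-r)$. Each of the functions $\langle u,\cdot\rangle$ has a negative minimum on $A$. So $\mathbf 0\notin S$ and $\vartheta_S(\mathbf 0)\le\pi-2r<\pi-\theta$. The last paragraph of the proof of Proposition 2.2, with $a=\mathbf 0$ and $a'$ on the rim of the cap, shows that $S$ is not a $\theta$-coreset. The rule also fails Fekete's condition for $K=\operatorname{co}A$, at $z=\mathbf 0$.

The second example explains why the error is measured additively.

*Example 3.9* Let $A=\{(t^2,\pm\beta t):0\le t\le1\}$ with $0<\beta<1$, and let $z=(-h^2,0)$ with $\beta\le h\le1$. The points with parameter $t$ are seen from $z$ with slopes $\pm\beta t/(t^2+h^2)$. The largest slope is $\beta/(2h)\le1/2$. If $\vartheta_S(z)\ge\vartheta_A(z)/2$, then $S$ must contain a point for which $t/h$ lies between two positive absolute constants. Doing this for all $h$ requires at least a constant times $\log(1/\beta)$ points. So no bound depending only on the dimension is possible for relative error $1/2$.

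## 4 The Fekete problem

We turn to apices that lie in the set being approximated. Here each apex is its own witness, and no restriction on $\theta$ is needed. The disjoint caps that arise also appear in the vertex count of Lim and McCann [15, Proposition 2.4].

**Theorem 4.1** *For all $n\ge2$ and $0<\theta<\pi$,*
$$M(n,\theta)\le F(n,\theta)\le\kappa n^2M(n,\theta).$$

*Proof* In view of Proposition 2.2, it suffices to verify the hypothesis of Lemma 2.1(b). Let $A$ be finite. Call a nonempty $S\subseteq A$ *bad* if $\vartheta_S(a)<\pi-\theta$ for some $a\in A\setminus\operatorname{co}S$. Then $S$ lies in an open beam with apex $a$, sharpness $\sin\varepsilon$ and some axis $y$. This beam forms a test with witness set $\{a\}$, patch $B(y,\varepsilon)$ and center $y$.

Choose one such test for each bad set. By Lemma 2.3(b), the axes of a compatible family have pairwise angles greater than $\theta$. Proposition 2.4 with $w=1$ and $\alpha=M$ gives a set of at most $\kappa_2n^2M$ points that is not bad. $\square$

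For $\theta\ge\pi/2$ the factor $\kappa n^2$ can be removed. We use a form of the inscribed angle theorem.

**Lemma 4.2** *Let $T\subseteq\mathbb S_n$ be nonempty and finite, and let $z\notin\operatorname{co}T$ satisfy $\|z\|\le1$. Then $T$ lies in a cap of angular radius $\vartheta_T(z)$.*

*Proof* Let $y$ be an optimal axis and put $\vartheta:=\vartheta_T(z)$. If $\|z\|<1$, move the apex in the direction $-y$ until it reaches $\mathbb S_n$. The translated beam still contains $T$, and its apex is not in $T$. So we may assume $\|z\|=1$.

Let $R_c$ denote the reflection in $c^\perp$. For $a\in T$ and $c=(a-z)/\|a-z\|$, the equality $\|a\|=\|z\|$ gives $a=R_cz$. The map $R_yR_c$ rotates a plane through the angle $2\angle(c,y)\le\vartheta$ and fixes its orthogonal complement. Hence $\angle(a,R_yz)=\angle(R_yR_cz,z)\le\vartheta$. $\square$

The Chebyshev ball of a compact set is the smallest ball containing it. An enclosing ball is the Chebyshev ball exactly when its center lies in the convex hull of the points of the set on its boundary. In part (b) below, the choice of $S$ and the radius estimate follow Henk [13] and Bădoiu and Clarkson [5].

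**Proposition 4.3** *Let $K\subseteq\mathbb R^n$ be a nonempty compact convex set.*

(a) *Some $S\subseteq K$ with $|S|\le n+1$ satisfies $\vartheta_S\ge\pi/2$ on $K\setminus\operatorname{co}S$.*

(b) *For each $k\ge2$, some $S\subseteq K$ with $|S|\le k$ satisfies $\vartheta_S\ge\arccos(1/k)$ on $K\setminus\operatorname{co}S$.*

*Proof* We may assume that $K$ is not a singleton.

(a) Normalize the Chebyshev ball of $K$ to be the unit ball. By Carathéodory's theorem, there is $S\subseteq K\cap\mathbb S_n$ with $|S|\le n+1$ and $\mathbf 0\in\operatorname{co}S$. This set lies in no cap of radius less than $\pi/2$, so Lemma 4.2 applies.

(b) Among the subsets of $K$ with at most $k$ points, let $S$ have the largest Chebyshev radius $R$. Let $z\in K\setminus\operatorname{co}S$, and normalize the Chebyshev ball of $S\cup\{z\}$ to be the unit ball.

If $R=1$, this is also the Chebyshev ball of $S$. Lemma 4.2 applied to $S\cap\mathbb S_n$ then gives $\vartheta_S(z)\ge\pi/2$.

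Suppose that $R<1$. The set $(S\cup\{z\})\cap\mathbb S_n$ has Chebyshev radius $1$, so it has more than $k$ points. Hence $S\cup\{z\}$ consists of $k+1$ unit vectors $t_0,\dots,t_k$. Write $\mathbf 0=\sum_l\lambda_lt_l$ as a convex combination, numbered so that $\lambda_0\le1/(k+1)$. Put $\mu_l:=\lambda_l/(1-\lambda_0)$ for $l\ge1$. The point $m:=\sum_{l\ge1}\mu_lt_l$ has norm $\lambda_0/(1-\lambda_0)\le1/k$. For every $x\in\mathbb R^n$,
$$\sum_{l\ge1}\mu_l\|t_l-x\|^2=1-2\langle m,x\rangle+\|x\|^2\ge1-k^{-2}.$$
Thus $\{t_1,\dots,t_k\}$ has Chebyshev radius at least $(1-k^{-2})^{1/2}$, and the choice of $S$ gives $R^2\ge1-k^{-2}$.

If $\vartheta_S(z)\ge\pi/2$, there is nothing left to prove. Otherwise, Lemma 4.2 places $S$ in a cap that is contained in a Euclidean ball of radius $\sin\vartheta_S(z)$. Hence $\sin\vartheta_S(z)\ge R$, and so $\cos\vartheta_S(z)\le1/k$. $\square$

**Theorem 4.4** *For all $n\ge2$ and $\pi/2\le\theta<\pi$ one has $F(n,\theta)=M(n,\theta)$. The largest aperture that $k$ points can guarantee in every compact convex subset of $\mathbb R^n$ is*
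$$\begin{cases}\arccos(1/k)&\text{if }2\le k\le n,\\ \pi/2&\text{if }n+1\le k\le2n-1.\end{cases}$$

*Proof* Let $\theta_k:=\arccos(-1/k)$ be the angle between the vertices of a regular $k$-simplex centered at $\mathbf 0$. If $\theta_k\le\theta<\theta_{k-1}$ with $2\le k\le n$, then Proposition 4.3(b) and the regular $(k-1)$-simplex give $F(n,\theta)\le k\le M$. If $\pi/2\le\theta<\theta_n$, then Proposition 4.3(a) and the regular $n$-simplex give $F(n,\theta)\le n+1\le M$. In both cases Proposition 2.2 yields equality.

The stated apertures are guaranteed by Proposition 4.3. They cannot be increased, by the first paragraph of the proof of Proposition 2.2, applied to the regular $k$-simplex when $k\le n$ and to the cross-polytope when $n+1\le k\le2n-1$. $\square$

*Remark 4.5* Two questions are left open. We do not know whether $F(n,\theta)=M(n,\theta)$ for all $n\ge3$ and $\theta<\pi/2$, nor whether (2) holds throughout $0<\theta<\pi$.

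## References

1. Agarwal, P.K., Har-Peled, S., Varadarajan, K.R.: Approximating extent measures of points. J. ACM **51**, 606–635 (2004)
2. Ahn, H.K., Bae, S.W., Cheong, O., Gudmundsson, J.: Aperture-angle and Hausdorff-approximation of convex figures. Discrete Comput. Geom. **40**, 414–429 (2008)
3. Alon, N., Brightwell, G., Kierstead, H.A., Kostochka, A.V., Winkler, P.: Dominating sets in $k$-majority tournaments. J. Comb. Theory Ser. B **96**, 374–387 (2006)
4. Astorino, A., Gaudioso, M., Seeger, A.: An illumination problem: optimal apex and optimal orientation for a cone of light. J. Glob. Optim. (2014). doi:10.1007/s10898-013-0071-0
5. Bădoiu, M., Clarkson, K.L.: Optimal core-sets for balls. Comput. Geom. **40**, 14–22 (2008)
6. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)
7. Bose, P., Hurtado-Diaz, F., Omaña-Pulido, E., Snoeyink, J., Toussaint, G.T.: Some aperture-angle optimization problems. Algorithmica **33**, 411–435 (2002)
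8. Brass, P., Moser, W., Pach, J.: Research Problems in Discrete Geometry. Springer, New York (2005)
9. Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. **18**, 131–148 (1995)
10. Hamkins, J., Zeger, K.: Asymptotically dense spherical codes. I. Wrapped spherical codes. IEEE Trans. Inf. Theory **43**, 1774–1785 (1997)
11. Harutyunyan, A., Le, T.-N., Newman, A., Thomassé, S.: Domination and fractional domination in digraphs. Electron. J. Comb. **25** (2018). arXiv:1708.00423
12. Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
13. Henk, M.: A generalization of Jung's theorem. Geom. Dedicata **42**, 235–240 (1992)
14. Kabatiansky, G.A., Levenshtein, V.I.: Bounds for packings on a sphere and in space. Probl. Inf. Transm. **14**, 1–17 (1978)
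15. Lim, T., McCann, R.J.: On the cardinality of sets in $\mathbb R^d$ obeying a slightly obtuse angle bound. arXiv:2007.13871
16. Omaña-Pulido, E., Toussaint, G.T.: Aperture-angle optimization problems in three dimensions. J. Math. Model. Algorithms **1**, 301–329 (2002)
17. Rogers, C.A.: A note on coverings. Mathematika **4**, 1–6 (1957)
18. Zubrilina, N.: Beyond Cohn–Elkies. arXiv:2612.31342 (2026)
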